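# The Number of Stages in Query-Optimal Attribute-Efficient Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone Boolean function of $n$ variables, at most $r$ of them relevant, can be learned by $r\log n+O(2^r)$ adaptive membership queries. It is known that $O(r)$ stages of parallel queries suffice if a constant factor is given away. We show that, for deterministic learners and every fixed $r\ge2$, no bounded number of stages attains $(r+o(1))\log n$ queries. More precisely, a budget of $r\log n+E$ queries, where $C2^r\le E\le r\log n$ and $C$ is an absolute constant, can be met in $\Theta(r+\log(r\log n/E))$ stages and no fewer. In particular, the adaptive bound takes $\Theta(\log\log n)$ stages when $n$ is large compared with $r$. For arbitrary functions with two relevant variables, additional stages pay off much more slowly. For fixed $k\ge4$, the optimal coefficient of $\log n$ in $k$ stages lies between $2+\kappa/k$ and $2+\kappa/(k-3)$, where $\kappa=\log\frac{1+\sqrt2}{2}=0.2715\ldots$. In one stage it is at least $2.676$.

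**Keywords:** membership queries, relevant variables, parallel learning, monotone Boolean functions, lower bounds, group testing

## 1. Introduction

This paper asks how much adaptivity is needed to learn a function with few relevant variables when almost no query may be wasted. We describe the model, state the results, and compare them with earlier work. Notation is collected at the end of the section.

### 1.1. The learning model

An oracle holds a Boolean function $f$ from a known class. A membership query is an assignment $x$, and its answer is $f(x)$. The learner must identify $f$ exactly. Queries are asked in stages, and the queries of a stage may depend only on the answers from earlier stages.

All learners in this paper are deterministic, and all bounds refer to the worst case. Let $Rel(n,r)$ be the class of functions of $n$ variables with at most $r$ relevant variables, and let $Mon(n,r)$ consist of its monotone members. We write $Q_k(\mathcal C)$ for the least number of queries that learns a class $\mathcal C$ in at most $k$ stages.

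### 1.2. Our results

Damaschke (2000) gives two strategies for $Mon(n,r)$. Repeated binary search uses $r\log n+O(2^r)$ queries. This meets the counting bound up to a term independent of $n$, but takes about $r\log n$ stages. His Theorem 4.1 needs only $O(r)$ stages, at the price of a constant factor in the query number. We determine what happens between these two strategies.

For $r\ge2$ and $k\ge Cr$, with $C$ an absolute constant, we prove
$$Q_k(Mon(n,r))=r\log n+2^{-\Theta(k)}\log n\pm O(2^r).$$
Thus the excess over the counting bound decays exponentially with the number of stages, but never vanishes. In terms of the budget, $r\log n+E$ queries take
$$\Theta\Big(r+\log\frac{r\log n}{E}\Big)$$
stages, for $C2^r\le E\le r\log n$ (Corollary 3.4). The hidden constants depend on none of the parameters.

This shows how far Theorem 4.1 of Damaschke (2000) can be improved. Its query number can be lowered to $(r+2^{-r})\log n+O(2^r)$ within $O(r)$ stages. The coefficient $r$ itself is out of reach for any number of stages independent of $n$.

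The same paper learns $Rel(n,2)$ by about $2.275\log n$ queries, starting with a nonadaptive universal family. The number $0.275$ comes from a counting estimate for one special family and is a rounded value of
$$\kappa=\log\frac{1+\sqrt2}{2}=0.2715\ldots$$
We show that $\kappa$ belongs to the problem itself. Every strategy that begins with a universal family needs $(2+\kappa-o(1))\log n$ queries. Moreover, for fixed $k\ge4$,
$$2+\frac{\kappa}{k}-o(1)\ \le\ \frac{Q_k(Rel(n,2))}{\log n}\ \le\ 2+\frac{\kappa}{k-3}+o(1).$$
The inequality behind the lower bound also gives $Q_1(Rel(n,2))\ge(2.676-o(1))\log n$.

### 1.3. Related work

The closest work is Damaschke (2003). It proves that $\Omega(r)$ stages are necessary for learning monotone functions with a query number of optimal order. It also studies constant factors and gives a randomized strategy with $O(\log r)$ stages. The term $r$ in our lower bound is his result; we reprove it in the form we need. We know of no earlier stage lower bound for $Mon(n,r)$ that grows with $n$, and of no earlier deterministic strategy with $r\log n+O(2^r)$ queries and $o(\log n)$ stages. Our algorithm uses the interesting sets and a version of the splitting routine of Damaschke (2000). The choice of step lengths and the amortized analysis are new.

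Bshouty and Costa (2018) study nonadaptive and few-stage learning of $Rel(n,r)$, with bounds up to factors that do not resolve the coefficients considered here.

Group testing, where $f$ is a disjunction, behaves differently in the cases that are understood. Two defectives can be found by $(2+o(1))\log n$ tests in four stages (D'yachkov et al., 2016), and even in two (Vorobyev, 2019). Three defectives can be found by $(3+o(1))\log n$ tests in five stages (Vorobyev, 2020). Hence three behaviors occur already for $r=2$. The excess coefficient in $k$ stages is $0$ for disjunctions when $k\ge2$, it is $2^{-\Theta(k)}$ for monotone functions, and it is asymptotic to $\kappa/k$ for arbitrary functions. For one stage, the bound on union-free families of Coppersmith and Shearer (1998) implies a coefficient slightly above $2$.

### 1.4. Some terminology

Let $V$ be the set of variables. We identify an assignment with the set of variables that have value 1 in it, and abbreviate "relevant variable" to RV. A family of assignments is $(n,2)$-universal if it induces all four patterns on every pair of variables.

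Following Damaschke (2000), we call $P\subseteq V$ *interesting* if the learner knows an assignment $z$ on $V\setminus P$ with $f(z,0)=0$ and $f(z,1)=1$. Here the second argument is the common value of the variables of $P$, and $z$ is called a residual assignment. Every interesting set contains an RV.

Logarithms are binary unless a base is shown. For nonempty $P$ put $\ell(P)=\lceil\log|P|\rceil$, and let $L=\ell(V)$. All constants in $O$, $\Omega$ and $\Theta$ are absolute.

## 2. Lower bounds for monotone functions

A learner close to the counting bound needs almost one bit from each answer. As long as two RVs have received equal values in all queries, it cannot know whether they are joined by $\wedge$ or by $\vee$, and no query suits both cases. So a constant fraction of the next stage may be wasted. The learner can afford this only if the stage is not much longer than all previous stages together, plus the allowed excess.

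**Theorem 2.1.** *For $r\ge2$, $n\ge2r$ and $k\ge1$,*
$$Q_k(Mon(n,r))\ \ge\ r\log\frac n{2r}+23^{-k}\log\frac n4 .$$

**Proof:** Consider a $k$-stage strategy with at most $B$ queries, and put $D=B-r\log(n/2r)$.

An adversary maintains a pool of variables, starting with $P_0=V$. In stage $j$ it chooses a largest subset $P_j\subseteq P_{j-1}$ on which every query of that stage is constant. It answers each query with its value on $P_j$. If $q_j$ is the number of queries in the first $j$ stages, then $|P_j|\ge n2^{-q_j}$. Every single variable of $P_k$ is a function consistent with all answers. Therefore $|P_k|=1$ and $q_k\ge\log n$.

*Claim.* If $q_{j-1}\le\log(n/4)$, then $q_j\le23q_{j-1}+11D$.

Write $q=q_{j-1}$, $P=P_{j-1}$ and $t=q_j-q$. Note that $|P|\ge4$. For $r\ge3$, choose uniformly a tuple $(x,y,z,u_1,\dots,u_{r-3})$ of distinct variables with $x,y,z\in P$, and set
$$f_\wedge=x\wedge y\wedge(z\vee u_1\vee\dots\vee u_{r-3}),\qquad f_\vee=x\vee y\vee(z\wedge u_1\wedge\dots\wedge u_{r-3}).$$
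For $r=2$, choose only $x,y\in P$ and use $x\wedge y$ and $x\vee y$. On any assignment that is constant on $P$, both functions return that constant. Hence both are consistent with the first $j-1$ stages.

There are at least $(n/2)^r2^{-3q}$ tuples. All $r$ variables of a tuple are relevant, so a function arises from at most $r!$ tuples. Thus each of the random functions $f_\wedge$ and $f_\vee$ has entropy at least
$$r\log(n/2r)-3q. \tag{1}$$

If a query contains at most half of $P$, then it contains both $x$ and $y$ with probability at most $1/4$. So $f_\wedge$ answers 1 with probability at most $1/4$. If the query contains more than half of $P$, then likewise $f_\vee$ answers 0 with probability at most $1/4$. An answer that biased has entropy less than $0.812$. Consequently, for one of the two random functions, the $t$ answers of stage $j$ have joint entropy at most
$$t/2+0.812\,t/2\le 10t/11 .$$

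The function is determined by these answers and at most $B-q-t$ later ones. Its entropy is therefore at most $B-q-t/11$. Comparison with (1) gives $t\le 11(D+2q)$, which is the claim.

Let $j\le k$ be the first index with $q_j>\log(n/4)$. By the claim and $q_0=0$, we have $q_j\le D(23^j-1)/2$. Hence $D\ge23^{-k}\log(n/4)$. □

The next bound is due to Damaschke (2003), apart from the explicit constants. The proof uses the averaging argument of Plotkin (1960).

**Proposition 2.2.** *Let $r\ge2$ and $n\ge2r$. Learning $Mon(n,r)$ by at most $2r\log n$ queries requires at least $r/36$ stages.*

**Proof:** The adversary successively fixes disjoint pairs $(x_i,y_i)$ and answers according to
$$\mathrm{maj}(x_1,y_1,\mathrm{maj}(x_2,y_2,\dots\mathrm{maj}(x_m,y_m,z)\dots)).$$
Call a query open if it gives different values to $x_i$ and $y_i$ for every pair fixed so far. The answer to any other query is already determined. In each stage the adversary fixes new pairs until no query is open. If it gets through all stages with $m<r/2$ pairs, then every unused $z$ gives a different consistent member of $Mon(n,r)$. So a correct learner forces it to fix $\lceil r/2\rceil$ pairs, and we stop the process at that point.

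Whenever a pair is to be chosen, more than $n/2\ge2$ variables are unused. A query separates a random pair of them with probability at most $2/3$. Hence some pair leaves at most $2/3$ of the open queries open. Once at most $\Lambda=\log(n/2)$ queries are open, two unused variables agree on all of them, and one more pair suffices.

Since $\log_{3/2}a\le a$ for all $a>0$ and $\log_{3/2}16<7$, a stage with $t\ge1$ queries consumes at most
$$2+\max\{0,\log_{3/2}(t/\Lambda)\}\le 9+t/(16\Lambda)$$
pairs. There are at most $4r\Lambda$ queries in all. With $k$ stages we obtain $r/2\le9k+r/4$. □

## 3. Learning monotone functions by parallel search threads

We now match these bounds. The learner runs several binary searches side by side and advances each by many bits at once. A search can fail only if its set contains two RVs, and in that case the earlier steps located both of them for the price of one. The step length is chosen so that this saving pays for the failure.

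### 3.1. Advancing one thread

The following is a version of the splitting routine of Damaschke (2000). Its expensive part is executed only after a failure.

**Lemma 3.1.** *Let $P$ be interesting and $1\le s\le\ell(P)$. In at most three stages the learner obtains one of the following:*

*(a) after $s+1$ queries, an interesting set $P'\subseteq P$ with $\ell(P')\le\ell(P)-s$;*

*(b) after at most $3s+1$ queries, two disjoint interesting subsets of $P$.*

**Proof:** For $X\subseteq P$, let $g(X)$ be the value of $f$ on the assignment $X$ on $P$, completed by the residual assignment. Then $g(\emptyset)=0$ and $g(P)=1$. Whenever we know sets $X\subset Y$ with $g(X)=0$ and $g(Y)=1$, the set $Y\setminus X$ is interesting.

Give the members of $P$ distinct binary names of length $\ell(P)$, and let $B_i$ contain those whose $i$-th bit is 1. In the first stage ask $g(B_1),\dots,g(B_s)$. Put $D_i=B_i$ if $g(B_i)=1$, and $D_i=P\setminus B_i$ otherwise. Let $Y_0=P$ and $Y_i=D_1\cap\dots\cap D_i$. In the second stage ask $g(Y_s)$. If the answer is 1, then (a) holds with $P'=Y_s$.

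Otherwise ask all $g(P\setminus B_i)$ and $g(Y_i)$ in a third stage. If $g(B_i)=g(P\setminus B_i)$ for some $i$, then both of these sets are interesting, by comparison with $\emptyset$ or with $P$. If there is no such $i$, then $g(D_i)=1$ for all $i$. Choose $i$ with $g(Y_{i-1})=1$ and $g(Y_i)=0$. The sets $D_i$ and $Y_{i-1}\setminus Y_i$ are disjoint and interesting. □

### 3.2. The strategy

**Theorem 3.2.** *Let $r\ge1$, $n\ge2$ and $1\le\tau_0\le L$. Then $Mon(n,r)$ can be learned by $r\log n+6\tau_0+O(2^r)$ queries in $O(r+\log(L/\tau_0))$ stages.*

The learner maintains a partition $\Pi$ of $V$ and a real step length $\tau\ge1$. Some interesting parts of $\Pi$ are designated as *threads*, and $m$ denotes their number. Initially $\Pi=\{V\}$, $m=0$ and $\tau=\tau_0$. The learner repeats the following round, which takes at most four stages.

1. **Finish.** If $m=r$, every thread $P$ contains exactly one RV. Read its name from $\ell(P)$ queries $g(B_i)$. At the same time, ask the $2^r$ assignments that are constant on each thread and 0 elsewhere. These give the truth table. Stop.

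2. **Audit.** Execute this step only if $\tau\ge2^{m+3}$ or all threads are singletons (this includes $m=0$). For each of the $2^m$ assignments $\sigma$ that are constant on each thread, ask $f(\sigma,0)$ and $f(\sigma,1)$. The second argument is the value of all variables outside the threads. The audit *passes* if the two answers agree for every $\sigma$.
   - If they differ for some $\sigma$, switch the parts that are not threads from 0 to 1, one after another, and ask all intermediate assignments in one stage. Some part changes the answer. Make it a thread and go to Step 4.
   - If the audit passes and all threads are singletons, stop.

3. **Advance.** Apply Lemma 3.1 simultaneously to every thread $P$ with $|P|>1$, using $s=\min\{\lceil\tau\rceil,\ell(P)\}$. The one or two resulting sets replace $P$ as threads. The rest of $P$, if nonempty, becomes a part that is not a thread.

4. **Update.** If $m$ has grown, call the round *eventful* and replace $\tau$ by $\max\{1,\tau/4\}$. Otherwise call it *quiet* and replace $\tau$ by $25\tau/24$.

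Discarded remainders are kept as separate parts. Thus an RV that drops out of a thread keeps the progress made on it so far.

Let $R$ be the set of RVs. Always $m\le|R|$. Call a thread *crowded* if it contains at least two RVs.

**Lemma 3.3.** *If an audit passes and no thread is crowded, then $m=|R|$.*

**Proof:** Given any assignment $a$, let $\sigma$ give each thread the value of its unique RV in $a$. Monotonicity yields $f(\sigma,0)\le f(a)\le f(\sigma,1)$, and the outer values are equal. So $f(a)$ depends only on the $m$ RVs in the threads. □

In particular, when the strategy stops in Step 2, it knows the RVs and the truth table.

**Proof of Theorem 3.2:** We first count rounds. At most $r$ of them are eventful. A quiet round that starts with $\tau\ge L$ turns all threads into singletons, so the next round is eventful or the last. It follows by induction that $\tau\le(25/24)^2L<2L$ throughout. On the other hand, after $i$ quiet rounds,
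$$\tau\ge\tau_0\,(25/24)^i\,4^{-r}. \tag{2}$$
Hence there are $O(r+\log(L/\tau_0))$ rounds.

By (2), the number of rounds completed at any moment is also $O(r+\log\tau)$. Each round adds at most $2r$ parts, so
$$|\Pi|=O(r^2+r\log\tau)\le\tau+O(r^2). \tag{3}$$

To count queries, let $q$ be the number asked so far, $M$ the number of crowded threads, and $\Pi(v)$ the part containing $v$. Define
$$\Psi=q+\sum_{v\in R}\ell(\Pi(v)),\qquad \Phi=\Psi+6\tau(M+1).$$
Initially $\Phi=|R|L+6\tau_0$. The partition is only refined, so no term $\ell(\Pi(v))$ ever grows. Advancing a single thread has the following effects.

- Outcome (a) raises $\Psi$ by at most 1. It costs $s+1$ queries and lowers $\ell(\Pi(v))$ by at least $s$ for some RV $v$.
- If the thread is still crowded after outcome (a), then $\Psi$ changes by at most $1-\tau$. Indeed, the new thread is not a singleton, so $s=\lceil\tau\rceil$, and two RVs gain at least $s$ each.
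- Outcome (b) occurs only for a crowded thread and raises $\Psi$ by at most $3\tau+4$.

Consider a round that starts with $m<|R|$. Such a round does not stop. Primes denote values at its end.

*Eventful rounds.* If the audit creates a thread, then $M'\le M+1$. If Step 3 creates threads, then $M'\le2M$. In both cases $M'+1\le2(M+1)$, and so
$$6\tau'(M'+1)\le3\tau(M+1)+6(r+1).$$
In the first case $\Psi$ grows by at most $2^{m+1}+\tau+O(r^2)$, by (3). In the second it grows by at most $2^{m+1}+3\tau M+4m$. Either way,
$$\Phi'-\Phi\le2^{m+1}+O(r^2).$$
At most one eventful round starts with each value of $m$. So all eventful rounds together add $O(2^r+r^3)=O(2^r)$ to $\Phi$.

*Quiet rounds.* All outcomes are of type (a), and $M'\le M$. Let $A$ be the number of audit queries in the round. Then
$$\Phi'-\Phi\le A+m-\tau M'+\tfrac{25}{4}\tau(M'+1)-6\tau(M+1)\le A+m-\tau M+\tfrac{\tau}{4}(M+1). \tag{4}$$

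Suppose $\tau\ge2^{m+3}$. Then an audit has passed, so $M\ge1$ by Lemma 3.3. Both $A$ and $m$ are at most $\tau/4$. Hence the right side of (4) is at most 0.

Suppose $\tau<2^{m+3}$. Then $A=0$, because an audit with only singleton threads never leads to a quiet round. So (4) is at most $m+\tau/4$. The quiet rounds with a given $m$ are consecutive, and $\tau$ grows geometrically during them from a value of at least 1. Thus $O(m+1)$ of them have $\tau<2^{m+3}$, and together they add $O(2^m)$ to $\Phi$.

We sum over $m$. At the first moment with $m=|R|$ we have
$$\Psi\le\Phi\le|R|L+6\tau_0+O(2^r). \tag{5}$$

If $|R|=r$, Step 1 now finishes with a total of at most $\Psi+2^r$ queries.

If $|R|<r$, all remaining rounds before the last are quiet. Those with $\tau<2^{m+3}$ add $O(m^2)$ to $\Psi$ in total, and the last audit adds $2^{m+1}$. Every other round adds $O(2^m)$ and has $2^{m+3}\le\tau\le2L$. If there are such rounds, their number is $O(\log(L/2^m))$. They therefore add
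$$O\big(2^m\log(L/2^m)\big)=O\big(\sqrt{2^mL}\big)\le L+O(2^m).$$
This extra $L$ is available in (5), since $|R|\le r-1$.

In both cases at most $rL+6\tau_0+O(2^r)$ queries are asked, and $rL\le r\log n+r$. □

### 3.3. The tradeoff

**Corollary 3.4.** *There is an absolute constant $C$ such that the following holds for $r\ge2$ and $n\ge2r$.*

*(i) For $k\ge Cr$,*
$$23^{-k}\log n-O(r\log r)\ \le\ Q_k(Mon(n,r))-r\log n\ \le\ 2^{-k/C}\log n+O(2^r).$$

*(ii) For $C2^r\le E\le r\log n$, the least number of stages in which $Mon(n,r)$ can be learned by $r\log n+E$ queries is $\Theta(r+\log(r\log n/E))$. For $E=C2^r$ and $\log n\ge C2^r$, this is $\Theta(\log\log n)$.*

**Proof:** For (i), use Theorem 2.1, and Theorem 3.2 with $\tau_0=\max\{1,2^{-k/C}L/6\}$. The strategy has $O(r+k/C)$ stages, which is at most $k$ if $C$ is large enough.

For the upper bound in (ii), take $\tau_0=\min\{L,E/12\}$. Conversely, suppose that $k$ stages suffice. For large $C$, the hypotheses imply $n\ge16$ and $E\ge r\log(2r)$. Theorem 2.1 then gives $23^k\ge(\log n)/(4E)$, that is,
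$$\log(r\log n/E)\le k\log 23+\log(4r).$$
Proposition 2.2 gives $r\le36k$. Together these show $r+\log(r\log n/E)=O(k)$. □

The bound $r$ is used only in Step 1. If that step is omitted, the same proof with $\tau_0=1$ applies to a learner who does not know $r$. It gives $r\log n+O(2^r\log\log n)$ queries in $O(r+\log\log n)$ stages, for $n\ge4$. The exact base of the exponential decay in (i) remains open, even for $r=2$.

## 4. Arbitrary functions with two relevant variables

In Section 3, answers were informative even while two RVs stayed together, and this financed longer and longer stages. The function $u\wedge\neg v$ allows no such saving, since it answers 0 whenever $u$ and $v$ agree. We show that stages of equal length are then nearly optimal.

### 4.1. Lower bounds

The key lemma applies to arbitrary query sets. Its proof uses the standard positivity argument for distance distributions of codes (Delsarte, 1973).

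**Lemma 4.1.** *Suppose that $q$ queries have all been answered 0, and that $t$ further queries are asked simultaneously. Let $K$ be the largest number of functions $u\wedge\neg v$, $u\ne v$, that are consistent with the $q$ zeros and give the same answers to the $t$ new queries. Then for every $0<\gamma<1$,*
$$K(1+\gamma^2)^t+n\ \ge\ \frac{n^2}{2^q(t+1)}\Big(\frac{1+\gamma}2\Big)^t. \tag{6}$$

**Proof:** For a variable $v$, let $c_v\subseteq\{1,\dots,t\}$ be the set of new queries containing $v$. Group the variables by their values in the first $q$ queries and by $|c_v|$. There are at most $2^q(t+1)$ groups. Consider
$$S=\sum_G\ \sum_{u,v\in G}\gamma^{|c_u\triangle c_v|},$$
where $G$ runs over the groups and the pairs are ordered.

The pairs with $u=v$ contribute $n$. For distinct $u,v$ in one group, $u\wedge\neg v$ is consistent with the zeros, and its positive new answers form the set $W=c_u\setminus c_v$. Since $|c_u|=|c_v|$, we have $|c_u\triangle c_v|=2|W|$. Each $W$ arises from at most $K$ pairs. Hence
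$$S\le n+K\sum_W\gamma^{2|W|}=n+K(1+\gamma^2)^t.$$

For a lower bound, put $\chi_T(v)=(-1)^{|T\cap c_v|}$. Expanding a product over the $t$ coordinates gives
$$\gamma^{|c_u\triangle c_v|}=\sum_{T\subseteq\{1,\dots,t\}}\Big(\frac{1+\gamma}2\Big)^{t-|T|}\Big(\frac{1-\gamma}2\Big)^{|T|}\chi_T(u)\chi_T(v).$$
After summation over $u,v\in G$, each $T$ contributes a nonnegative multiple of a square. The term $T=\emptyset$ contributes $|G|^2((1+\gamma)/2)^t$. Finally, $\sum_G|G|^2\ge n^2/(2^q(t+1))$ by the Cauchy–Schwarz inequality. □

**Theorem 4.2.** *For every $k\ge1$,*
$$Q_k(Rel(n,2))\ge(2+\kappa/k)\log n-O(\log\log n).$$
*A strategy whose first stage contains an $(n,2)$-universal family needs $(2+\kappa)\log n-O(\log\log n)$ queries, however many stages follow.*

**Proof:** Run the strategy on the zero function. It asks at least $\log n$ queries, since otherwise two variables $u,v$ agree in all queries and $u\wedge\neg v$ is not excluded. Among the first $\lfloor\log n\rfloor$ queries, some $t\ge\lfloor\log n\rfloor/k$ belong to the same stage. Let $q$ be the number of queries in earlier stages, so that $q+t\le\log n$. If the first stage contains a universal family, it has at least $\log n$ queries, and we take $q=0$ and $t=\lfloor\log n\rfloor$.

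It suffices to show that the strategy needs at least
$$2\log n+\kappa t-\log(2t+2) \tag{7}$$
queries. For $1\le t\le8$, this is at most $2\log n-1$, and it follows by counting the $n(n-1)$ functions $u\wedge\neg v$.

For $t\ge9$, apply Lemma 4.1 with $\gamma=\sqrt2-1$. Then $(1+\gamma)/2=2^{-1/2}$ and $1+\gamma^2=2^{1/2-\kappa}$. The right side of (6) is at least $n2^{t/2}/(t+1)\ge2n$, so the term $n$ accounts for at most half of it. Therefore
$$K\ge\frac{n^2\,2^{-q-t+\kappa t}}{2t+2}.$$
On one of these $K$ functions the strategy asks at least $q+t+\log K$ queries, which gives (7). □

Damaschke (2000) characterizes the nonadaptive learning families for $Rel(n,2)$ as the 2-wise bipartite connected families, and asks for the constant factor in their size. Another choice of $\gamma$ bounds it from below.

**Corollary 4.3.** $Q_1(Rel(n,2))\ge2.676\log n-O(\log\log n)$.

**Proof:** For a nonadaptive family of $t$ queries, (6) holds with $q=0$ and $K=1$. Let $\gamma=0.5436\ldots$ solve $(1+\gamma)(1+\gamma^2)=2$. Put $b=1+\gamma^2$ and $x=n/b^t$. Then (6) becomes $1+x\ge x^2/(t+1)$, so $x\le t+2$. Thus $n\le(t+2)b^t$, and $1/\log b>2.676$. □

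### 4.2. A nearly matching strategy

We apply the constant-weight family of Damaschke (2000, Section 5) to one block of a variable's name at a time. Names made of constant-weight blocks were used for group testing by D'yachkov et al. (2016).

**Theorem 4.4.** *For every $k\ge4$,*
$$Q_k(Rel(n,2))\le\Big(2+\frac{\kappa}{k-3}\Big)\log n+O(k\log\log n).$$

**Proof:** Put $h=k-3$. Choose an even $t=(\log n)/h+O(\log\log n)$ with $\binom t{t/2}^h\ge n$. Give every variable $x$ a distinct name $(x_1,\dots,x_h)$, where each block $x_j$ is a subset of $\{1,\dots,t\}$ of size $t/2$. In stage $j\le h$, ask the $t$ queries $\{x: i\in x_j\}$, $1\le i\le t$. In stage 1, also ask $\emptyset$ and $V$.

By negating all answers if necessary, assume $f(\emptyset)=0$. If $f(V)=1$, then $f$ is $u\wedge v$ or $u\vee v$. If $f(V)=0$, then $f$ is $u\oplus v$ or $u\wedge\neg v$. We allow $u=v$, which covers the functions with fewer RVs. In these four cases, the positive answers of stage $j$ form the set
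$$W_j=u_j\cap v_j,\qquad u_j\cup v_j,\qquad u_j\triangle v_j,\qquad u_j\setminus v_j,$$
respectively.

The learner can see whether $u_j=v_j$. If $f(V)=1$, this is equivalent to $|W_j|=t/2$, and then $u_j=W_j$. If $f(V)=0$, it is equivalent to $W_j=\emptyset$. If all blocks agree, then $u=v$ and $f$ is known. Otherwise the learner stops this process at the first $j$ with $u_j\ne v_j$, puts $W=W_j$, and finishes in three more stages.

*Separating $u$ and $v$.* One stage determines the type of $f$ and a set $X$ containing exactly one RV.

If $f(V)=0$, let $X$ be a query that was answered 1, and ask $V\setminus X$. The answer is 1 exactly for type $\oplus$.

If $f(V)=1$, the type is $\wedge$ when $|W|<t/2$, and $\vee$ otherwise. Color each variable $x$ by $\min(x_j\setminus W)$ in the first case, and by $\min(W\setminus x_j)$ in the second. For $u$ and $v$ these are minima of disjoint nonempty sets, so their colors differ. For each of the $\lceil\log t\rceil$ bits of a color, ask the set of variables having that bit 1, and also its complement. The two answers agree exactly if the bit separates $u$ from $v$. This yields $X$.

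*Identifying $u$ and $v$.* We may assume $u\in X$ and $v\notin X$. By giving all variables on the other side a suitable constant value, one query tests whether $u$ lies in any prescribed set. The same holds for $v$. Use one stage to find $u$ and one more to find $v$, in each case by asking the bits of its index among the remaining candidates.

Each block before $j$ costs $t$ queries in its own stage and at most $t$ now, because $u$ and $v$ share it. Each block after $j$ costs at most $2t$.

For block $j$, let $N$ be the number of pairs of $t/2$-sets that produce $W$ under the known operation. These pairs form a single orbit under the permutations preserving $W$. So every possible $u_j$ has the same number of partners $v_j$, and at most $\log N+2$ queries determine both.

For type $\oplus$ we have $N\le2^t$. The other three types reduce to set difference by complementing sets. For a difference of size $w$,
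$$N=\frac{(t-w)!}{w!\,((t/2-w)!)^2}.$$
With $\gamma=\sqrt2-1$, the multinomial theorem gives
$$1=(\gamma^2+\gamma+\gamma)^{t-w}\ge N\gamma^{2w}\gamma^{t-2w}=N\gamma^t .$$
Hence $N\le(1+\sqrt2)^t=2^{(1+\kappa)t}$. Including its own stage, block $j$ costs at most $(2+\kappa)t+2$ queries. The total is $2ht+\kappa t+O(\log t)$, as required. □

By Theorems 4.2 and 4.4, the optimal coefficient of $\log n$ in $k$ stages is $2+\kappa/k+O(1/k^2)$, and for every $k$, four additional stages strictly lower it. Its exact value for an individual $k$, including $k=1$, remains open.
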